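\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\def\pr{\textup{pr}}
\def\PN{\textup{PN}}
\def\pa{\textup{pa}}
\def\E{\mathbb{E}}
\def\ee{\mathsf{e}}
\def\ttt{\mathsf{t}}

\begin{document}

\title{A complete criterion for identifying causes of effects with ordinal variables and hidden confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Attributing an observed outcome to a treatment usually requires a restriction on individual responses. Monotonicity serves for binary outcomes, and a monotonic incremental effect serves for ordinal outcomes. In causal graphs with mediators and hidden confounders, existing identification results under such restrictions are only sufficient. We give a necessary and sufficient condition. It covers every counterfactual probability in every acyclic graph of finitely valued variables, with any collection of observational and experimental distributions, and with any restrictions on the individual mechanisms that imply only inequalities. Under monotonic and incremental restrictions, a three-step procedure either returns an identification formula or proves that none exists. For the probability of necessity given arbitrary evidence, the condition reduces to four graphical requirements that can be checked in polynomial time. In particular, the two assumptions known to identify the probability of necessity with an ordinal outcome are also necessary in these graphs.
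\end{abstract}

\section{Introduction to attribution under monotonic and incremental mechanisms}

Questions about effects of causes concern one intervention at a time. Questions about causes of effects compare what happened to an individual with what would have happened, so experiments alone rarely answer them. Pearl (1999) and Tian and Pearl (2000) identified the probability of necessity for a binary outcome under monotonicity. Zhang, Geng, Li and Ding (2025) identified it for an ordinal outcome under two assumptions: the control outcome has an identifiable distribution among the treated, and the treatment raises each outcome by zero levels or one level.

Applications often involve mediators, several outcomes and hidden common causes, with only some of the variables recorded for the individual in question. Subject knowledge then concerns the direct mechanisms. Lu et al.\ (2023) and Li et al.\ (2024) identified posterior causal effects for binary monotonic mechanisms without confounding, and Zhou and Sun (2026) bounded them given a complete record. The incremental assumption raises a further difficulty, because one-level changes along two pathways can add up to two levels. We ask exactly which attributions are identifiable in such systems.

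Complete answers exist in two special settings. With unrestricted mechanisms, there are complete algorithms for interventional and counterfactual distributions (Huang and Valtorta, 2006; Shpitser and Pearl, 2008; Lee et al., 2019; Correa et al., 2021; Kivva et al., 2022). With one unconfounded treatment and one outcome, Koch and Imai (2026) showed that an expectation is identifiable under a support restriction if and only if its integrand is additive on the support. Heckman and Pinto (2018) and Hashimoto et al.\ (2026) gave related results. For general graphs with monotonic mechanisms, Maiti et al.\ (2025) gave a sound identification algorithm, and Duarte et al.\ (2024) computed numerical bounds at a given distribution. We know of no completeness result that allows both restricted mechanisms and a general graph with hidden confounding.

Theorem \ref{th:complete} provides one, and Theorem \ref{th:ratio} extends it to conditioning on counterfactual events. Theorem \ref{th:graph} turns it into a graphical criterion for attribution given any set of recorded variables. The key fact is that the model has freely varying coordinates, of which the data reveal exactly a known subset.

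Several ingredients come from earlier work. Response functions are from Balke and Pearl (1994), the district factorization is from Tian and Pearl (2002), and reachable sets follow Richardson et al.\ (2023). Our consistent terms correspond to the consistent counterfactual factors of Correa et al.\ (2021), and our first rewriting step is related to the monotonicity reductions of Maiti et al.\ (2025). The coordinates combine ideas from the parametrizations of Drton and Richardson (2008) and Evans and Richardson (2019). The proof that they vary freely is in the spirit of the perturbations of Evans (2018) and the parity models of Shpitser and Pearl (2008).

\section{Causal graphs and attribution with ordinal variables}

\subsection{Mechanisms and their restrictions}

Consider a directed acyclic graph on a finite set $V$, with additional bidirected edges that represent hidden confounding. Node $i$ carries a variable $X_i\in\{0,\ldots,J_i-1\}$, where $J_i\ge2$. We use the same name for a node and its variable when convenient, and we count a node among its own ancestors. The \emph{districts} of $A\subseteq V$ are the connected components of $A$ under the bidirected edges with both ends in $A$.

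Each individual has a mechanism $f_i$ that maps the values of the parents of $i$ to a value of $X_i$, so that $X_i=f_i(X_{\pa(i)})$. The random profile $f=(f_i)_{i\in V}$ determines all potential outcomes by recursive substitution. For an input $a$, that is, a value of $X_{\pa(i)}$, write
\[
I_i(a,x)=1\{f_i(a)=x\},\qquad S_i(a,k)=1\{f_i(a)\ge k\}.
\]

\begin{assumption}[causal graph]\label{as:graph}
For every $A\subseteq V$, the families $(f_i)_{i\in C}$ are mutually independent as $C$ ranges over the districts of $A$.
\end{assumption}

Assumption \ref{as:graph} holds if each node has its own independent error and each bidirected edge carries an independent hidden variable. Our counterexamples have this form, so the results also hold for that smaller model.

\begin{assumption}[regular restrictions]\label{as:regular}
Each $f_i$ belongs to a known set $R_i$. The constant $1$ and the indicators $I_i(a,x)$, for all $a$ and all $x\ne0$, are linearly independent as functions on $R_i$.
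\end{assumption}

The independence condition says that $R_i$ constrains the table $\pr\{f_i(a)=x\}$ only by inequalities. Write $R=\prod_iR_i$.

Our main example applies the assumptions of Pearl (1999) and Zhang et al.\ (2025) edge by edge. An edge $j\to i$ is \emph{monotonic} if raising $X_j$ by one level, with the other parents fixed, never lowers $f_i$. A monotonic edge is \emph{incremental} if this also raises $f_i$ by at most one level. An edge with no restriction is \emph{free}.

\begin{assumption}[edgewise restrictions]\label{as:edge}
Each directed edge is labelled free, monotonic or incremental, and $R_i$ consists of all functions that obey the labels.
\end{assumption}

Lemma \ref{lem:reduce} below shows that Assumption \ref{as:edge} implies Assumption \ref{as:regular}.

\subsection{Data and counterfactual probabilities}

Let $\mathcal D$ be a collection of subsets of $V$. The data consist of the joint distribution of the remaining variables under every intervention on $X_B$, for each $B\in\mathcal D$. The choice $B=\emptyset$ gives the observational distribution. We take all these distributions to be strictly positive.

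A \emph{model} is a distribution of $f$ on $R$ that satisfies Assumption \ref{as:graph} and this positivity condition. A quantity is \emph{identifiable} if any two models with the same data give it the same value. Every counterfactual probability or mean, including those of nested potential outcomes, has the form $\E(h)$ for a function $h$ on $R$.

\begin{example}\label{ex:pn}
Let $Z$ be a binary treatment, and let $X_i(z)$ be the potential outcome under $Z=z$. For an ordinal outcome $Y$ and a set $\omega$ of levels, the probability of necessity of Zhang et al.\ (2025) is
\[
\PN(\omega,y)=\pr\{Y(0)\in\omega\mid Z=1,Y=y\}.
\]
Their combination of an observational study and an experiment corresponds to $\mathcal D=\{\emptyset,\{Z\}\}$.
\end{example}

\begin{example}\label{ex:post}
Let $E,T\subseteq V\setminus\{Z\}$ be an evidence set and a target set, which may overlap. The posterior distribution
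\begin{equation}\label{eq:post}
\pr\{X_T(0)=x'_T\mid Z=1,X_E=x_E\}
\end{equation}
describes what would have happened to a treated individual with record $x_E$. Example \ref{ex:pn} has $E=T=\{Y\}$. With $T=\{Y\}$ and larger $E$, it gives posterior total effects of the kind studied by Lu et al.\ (2023).
\end{example}

\section{Identification of Causes of Effects}

\subsection{A complete criterion for counterfactual probabilities}

For $A\subseteq V$ and an assignment $x$ of all variables, let
\[
Q_A(x)=\pr\{f_i(x_{\pa(i)})=x_i\text{ for all }i\in A\}.
\]
The data are the functions $Q_{V\setminus B}$ with $B\in\mathcal D$. Call a set \emph{reachable} if it can be obtained from one such $V\setminus B$ by repeating two operations: delete a node that has no child in the current set, or pass to a district of the current set. For reachable $A$, the formulas of Tian and Pearl (2002) express $Q_A$ through the data. Section \ref{s:coord} recalls them, together with a polynomial-time test for reachability of a connected set.

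A \emph{term} with support $A$ is a product
\[
\prod_{i\in A}I_i(a_i,x_i),
\]
with one factor for each node of $A$. The empty product is allowed. A child $j$ of $i$ \emph{reads} the value that its input $a_j$ gives to $i$. The term is \emph{consistent} on $C\subseteq A$ if a single assignment $x^C$ of all variables agrees with $a_i$ and $x_i$ for every $i\in C$. It is \emph{observable} if every district $C$ of $A$ is reachable and the term is consistent on $C$. An observable term has the identifiable expectation
\begin{equation}\label{eq:formula}
\prod_{C}Q_C(x^C).
\end{equation}

Terms are linearly dependent, so we need a normal form. In a given term, the \emph{reference value} $r_i$ of node $i$ is $1$ if some child of $i$ in the same district of the support reads $0$ for $i$. Otherwise $r_i=0$. The term is \emph{normal} if $x_i\ne r_i$ for all $i\in A$. Repeated use of
\begin{equation}\label{eq:complement}
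I_i(a_i,r_i)=1-\sum_{x\ne r_i}I_i(a_i,x)
\end{equation}
turns any linear combination of terms into a combination of normal terms. The process ends because each resulting term has either a smaller support, or the same support and fewer factors at their reference values. After collecting equal terms, we call the result the \emph{normal form}. It is unique by the next lemma.

\begin{lemma}\label{lem:coord}
Under Assumptions \ref{as:graph} and \ref{as:regular}, there are finite parameter vectors $\alpha,\beta$ and a basis $\mathcal B$ of the functions on $R$, containing all normal terms, with the following properties.
\begin{enumerate}
\item[(i)] The expectations of the members of $\mathcal B$ are distinct monomials in $(\alpha,\beta)$. The monomial is free of $\beta$ exactly when the member is an observable normal term.
\item[(ii)] The data and $\alpha$ determine each other.
\item[(iii)] The values of $(\alpha,\beta)$ attained by models with full support on $R$ contain a nonempty open box.
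\end{enumerate}
\end{lemma}

Thus $\E(h)$ is a polynomial in $(\alpha,\beta)$, and it is identifiable exactly when $\beta$ does not appear. This gives the main result.

\begin{theorem}\label{th:complete}
Under Assumptions \ref{as:graph} and \ref{as:regular}, the following are equivalent for any function $h$ on $R$.
\begin{enumerate}
\item[(i)] $\E(h)$ is identifiable.
\item[(ii)] On $R$, $h$ is a linear combination of observable terms.
\item[(iii)] On $R$, $h$ is a linear combination of terms, and every term of its normal form is observable.
\end{enumerate}
When they hold, replacing each term by \eqref{eq:formula} gives an identification formula.
\end{theorem}

When the conditions fail, the two models that disagree can be taken arbitrarily close to any model with independent mechanisms and full support on $R$. Assuming that confounding is weak therefore does not restore identification.

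Under edgewise restrictions, it is simple to decide whether $h$ is a combination of terms. For inputs $a,b$ of node $i$, define $\rho_i(a,b)$ as the following sum over its parents $j$. An incremental edge contributes $\max(a_j-b_j,0)$. Any other monotonic edge contributes $\infty$ if $a_j>b_j$, and a free edge contributes $\infty$ if $a_j\ne b_j$. All remaining contributions are zero. Call $S_i(a,k)$ a \emph{threshold} if $1\le k\le J_i-1$. Call a product of thresholds of one node \emph{reduced} if no factor is implied by another.

\begin{lemma}\label{lem:reduce}
Under Assumption \ref{as:edge}, two thresholds satisfy $S_i(a,k)\le S_i(b,\ell)$ on $R_i$ if and only if $\ell\le k-\rho_i(a,b)$. The reduced products, including the empty product, form a basis of the functions on $R_i$. In particular, Assumption \ref{as:regular} holds.
\end{lemma}

By Lemma \ref{lem:reduce} and Theorem \ref{th:complete}, the following procedure is sound and complete under Assumptions \ref{as:graph} and \ref{as:edge}.
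\begin{enumerate}
\item Write $h$ as a polynomial in thresholds by recursive substitution. Delete implied factors and collect equal products. If a remaining product has two factors from one node, then $\E(h)$ is not identifiable.
\item Otherwise, write $h$ as a combination of terms and compute its normal form by \eqref{eq:complement}.
\item If every remaining term is observable, apply \eqref{eq:formula}. If not, $\E(h)$ is not identifiable.
\end{enumerate}

As a check, take an incremental edge $Z\to Y$ with $Z\leftrightarrow Y$, and let $h$ indicate $\{Z=1,Y(0)<y,Y(1)=y\}$ for some $y\ge1$. Step 1 gives $h=I_Z(1)\{S_Y(1,y)-S_Y(0,y)\}$. Step 2 gives
\[
h=I_Z(1)S_Y(1,y)+I_Z(0)S_Y(0,y)-S_Y(0,y).
\]
With $\mathcal D=\{\emptyset,\{Z\}\}$, Step 3 returns $\pr(Y\ge y)-\pr\{Y(0)\ge y\}$, in agreement with Theorem 1 of Zhang et al.\ (2025). Without the experiment, $\{Y\}$ is not reachable. If the edge is only monotonic and $y\le J_Y-2$, then $S_Y(0,y)S_Y(1,y+1)$ survives Step 1.

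The restrictions play no part in Steps 2 and 3. Consequently, they never help to identify effects of causes in the whole population.

\begin{corollary}
An interventional probability is identifiable under regular restrictions if and only if it is identifiable without them.
\end{corollary}

Indeed, its indicator is already a sum of terms, and the normal form of that sum does not depend on $R$.

The procedure can take exponential time. For arbitrary queries, no polynomial-time criterion exists unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}\label{prop:hard}
Deciding whether the probability of a conjunction of statements about potential outcomes is identifiable is coNP-hard. This holds even with binary variables, monotonic edges, at most three parents per node and no confounding.
\end{proposition}

The attribution problem of Example \ref{ex:post} has more structure, and we now solve it in polynomial time.

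\subsection{A graphical criterion for the probability of necessity}

Fix a binary treatment $Z$, an evidence set $E$ and a target set $T$. Define three sets:
\begin{itemize}
\item $H$ contains the ancestors of $E\cup T\cup\{Z\}$;
\item $D$ contains the proper descendants of $Z$ in $H$;
\item $K$ contains the nodes with a directed path to $E\cup T$ that avoids $Z$, including the nodes of $E\cup T$.
\end{itemize}

Call $m\in D$ a \emph{one-step node} if two conditions hold. First, every edge on a directed path from $Z$ to $m$ is monotonic. Second, there is a path $i_0\to\cdots\to i_r=m$ of incremental edges in $D\cup\{Z\}$, with $r\ge0$, such that $i_0$ is binary and $i_{s-1}$ is the only parent of $i_s$ in $D\cup\{Z\}$ for $1\le s\le r$. Lemma \ref{lem:step} shows that these are exactly the nodes for which
\begin{equation}\label{eq:mite}
0\le X_m(1)-X_m(0)\le1\quad\text{for every }f\in R.
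\end{equation}

Next, we locate the nodes at which the factual and counterfactual worlds must be compared. Add two terminals $\ee$ and $\ttt$ to the directed graph on $D$, with edges $i\to\ee$ for $i\in E\cap D$ and $i\to\ttt$ for $i\in T\cap D$. A vertex \emph{covers} $i$ if it lies on every directed path from $i$ to $\{\ee,\ttt\}$. It may be $i$ itself or a terminal. Let $\lambda(i)$ be the last vertex that covers $i$. Nodes of $D$ with the same $\lambda(i)$ form a \emph{block}, and $m\in D$ is a \emph{head} if $\lambda(m)=m$.

Thus one block matters only for the evidence and one matters only for the target; either may be empty. Every other block acts on both solely through its head.

\begin{theorem}\label{th:graph}
Suppose that Assumptions \ref{as:graph} and \ref{as:edge} hold and $\emptyset\in\mathcal D$. The posterior distribution \eqref{eq:post} is identifiable for all $x_E$ and $x'_T$ if and only if the following conditions hold.
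\begin{enumerate}
\item[(a)] Every head is a one-step node.
\item[(b)] Any two nodes in one district of $H$ that share a parent in $D\cup\{Z\}$ belong to the same block.
\item[(c)] No head with three or more levels has a child in its own district of $H$.
\item[(d)] If some child of $Z$ in the same district of $H$ as $Z$ is an ancestor of $T$, then every district of $K$ is reachable.
\end{enumerate}
\end{theorem}

All four conditions can be checked by polynomially many graph searches. Condition (a) requires the incremental property only at the heads. Condition (b) resembles the recanting district criterion of Shpitser (2013) for path-specific effects, with an exemption for nodes in one block. Condition (c) has no counterpart for binary variables. Only (d) involves the available experiments, so no experiment can repair a failure of (a), (b) or (c).

With binary variables, monotonic edges and no confounding, the conditions always hold, in agreement with Lu et al.\ (2023). For the instrumental variable graph $Z\to M\to Y$, $M\leftrightarrow Y$, with $M$ binary and $Z\to M$ monotonic, they hold for $E=\{M\}$ and $T=\{M,Y\}$. This recovers the distribution of the control outcome among compliers (Imbens and Rubin, 1997).

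When $E=T=\{Y\}$, the only head is $Y$. We obtain a converse of the identification theorem of Zhang et al.\ (2025).

\begin{corollary}\label{cor:converse}
In the setting of Theorem \ref{th:graph}, let $Y$ be a proper descendant of $Z$. Then $\PN(\omega,y)$ is identifiable for all $\omega$ and $y$ if and only if $\pr\{Y(0)\mid Z=1\}$ is identifiable and the edge labels imply $0\le Y(1)-Y(0)\le1$.
\end{corollary}

The first condition is necessary by marginalization, and the second by (a). Their sufficiency is Theorem 1 of Zhang et al.\ (2025). Under edgewise restrictions, therefore, no arrangement of mediators, instruments or experiments can replace either condition.

\section{Illustration}

Let $Z$ indicate job training, let $M$ be the qualification obtained, and let $Y$ be the income category. Every graph in Table \ref{tab} contains $Z\to M\to Y$, every directed edge is incremental, and observational data are available. The table applies Theorem \ref{th:graph} to the probability of necessity and to joint attribution of qualification and income.

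\begin{table}[ht]
\centering
\caption{Identifiability in five graphs. A letter names a condition of Theorem \ref{th:graph} that fails.}\label{tab}
\begin{tabular}{clllcc}
\toprule
&Other edges&Levels&Experiments&$E=T=\{Y\}$&$E=T=\{M,Y\}$\\
\midrule
1&$Z\leftrightarrow Y$&any&none&yes&yes\\
2&all bidirected&$J_M=2$&on $Z$&yes&yes\\
3&all bidirected&$J_M\ge3$&all&yes&no (c)\\
4&$Z\to Y$, $M\leftrightarrow Y$&$J_Y=2$&all&yes&no (b)\\
5&$Z\to Y$&$J_Y\ge3$&all&no (a)&no (a)\\
\bottomrule
\end{tabular}
\end{table}

In the first graph, training and income are confounded, but no experiment is needed. For $m,y\ge1$, the probability that training raised the income of a trainee with record $(m,y)$ is
\begin{align*}
&\frac{\pr(M\ge m\mid Z=1)-\pr(M\ge m\mid Z=0)}{\pr(M=m\mid Z=1)}\\
&\qquad\times\frac{\pr(Y\ge y\mid Z=1,M=m)-\pr(Y\ge y\mid Z=1,M=m-1)}{\pr(Y=y\mid Z=1,M=m)}.
\end{align*}

In the second graph, confounding is arbitrary. Let $s_z(m,y)=\pr\{M(z)=m,Y(z)\ge y\mid Z=1\}$, which the two data sources identify. For a qualified trainee with income $y$, the probability that training caused the qualification but left income unchanged is
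\[
\frac{s_0(0,y)-s_1(0,y)+s_0(1,y+1)-s_1(1,y+1)}{\pr(M=1,Y=y\mid Z=1)}.
\]
The third row shows that joint attribution is lost once the qualification has a third level.

The failure in the fifth graph is easy to see. An equal mixture of the income mechanisms $z+m$ and $1$ has the same distribution at every binary input $(z,m)$ as an equal mixture of $\max(z,m)$ and $1+\min(z,m)$. All four mechanisms are incremental in each argument. Only the first mixture allows training to move an individual from level $0$ to level $2$.

\section{Discussion of Counterfactual Evidence and the Probability of Causation}

The probability of causation $\pr\{Y(0)\in\omega\mid Y(1)=y\}$ conditions on a potential outcome (Dawid et al., 2014; Zhang et al., 2025), as do effects within principal strata. Such a ratio can be identifiable even when its denominator is not. Lemma \ref{lem:coord} settles this case as well. For functions $h$ and $g$ on $R$, write
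\[
\E(h)=\sum_wh_w(\alpha)\,w(\beta),\qquad \E(g)=\sum_wg_w(\alpha)\,w(\beta),
\]
where $w$ ranges over monomials in $\beta$, and $h_w$ and $g_w$ are polynomials.

\begin{theorem}\label{th:ratio}
Suppose that Assumptions \ref{as:graph} and \ref{as:regular} hold and that $g\ge0$ is not identically zero. Then $\E(h)/\E(g)$ is identifiable among models with $\E(g)>0$ if and only if $h_wg_{w'}=h_{w'}g_w$ for all $w,w'$. In that case it equals $h_w(\alpha)/g_w(\alpha)$ for any $w$ with $g_w(\alpha)\ne0$.
\end{theorem}

The results have three limits. First, they concern identification over the whole model, and an unidentifiable quantity may still be determined at special distributions. Second, every study must record all variables in the graph. Third, Assumption \ref{as:regular} excludes restrictions that imply equalities, such as one-sided noncompliance, and restrictions that link several mechanisms.

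\section*{Supplementary material}
\appendix
\setcounter{lemma}{0}
\renewcommand{\thelemma}{S\arabic{lemma}}
\numberwithin{equation}{section}

Section \ref{s:coord} proves Lemma \ref{lem:coord}. Section \ref{s:main} deduces Theorems \ref{th:complete} and \ref{th:ratio}. Section \ref{s:reduce} proves Lemma \ref{lem:reduce} and Proposition \ref{prop:hard}. Section \ref{s:graph} proves Theorem \ref{th:graph}.

\section{Proof of Lemma \ref{lem:coord}}\label{s:coord}

\subsection{Constructing the basis}

Let $F_i$ be the space of functions on $R_i$, and let $\bar F_i$ be its quotient by the constants. For $A\subseteq V$, put $\bar F_A=\bigotimes_{i\in A}\bar F_i$. This is the space of functions of $(f_i)_{i\in A}$ modulo sums of functions that omit at least one node of $A$.

Let $W_{i,a}\subseteq\bar F_i$ be spanned by the images of $I_i(a,0),\ldots,I_i(a,J_i-1)$. These images sum to zero. By Assumption \ref{as:regular}, any $J_i-1$ of them form a basis of $W_{i,a}$, and the sum of the spaces $W_{i,a}$ over $a$ is direct.

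Call a nonempty set connected if it has a single district. Fix a connected set $C$ and inputs $(a_i)_{i\in C}$. The inputs determine the reference values, so the normal terms with this support and these inputs map to a basis of $\bigotimes_{i\in C}W_{i,a_i}$. Hence all normal terms with support $C$ have linearly independent images in $\bar F_C$. Extend them to a family $\mathcal B_C$ of functions of $(f_i)_{i\in C}$ whose images form a basis of $\bar F_C$.

For any $A$, let $\mathcal B_A$ consist of the products $\prod_Cb_C$, where $C$ ranges over the districts of $A$ and $b_C\in\mathcal B_C$. In particular, $\mathcal B_\emptyset=\{1\}$. The images of these products form a basis of $\bar F_A$. By induction on $|A|$, the family $\bigcup_{A'\subseteq A}\mathcal B_{A'}$ spans the functions of $(f_i)_{i\in A}$. It has
\[
\sum_{A'\subseteq A}\prod_{i\in A'}(|R_i|-1)=\prod_{i\in A}|R_i|
\]
members, so it is a basis of that space. Take $\mathcal B=\bigcup_{A\subseteq V}\mathcal B_A$. Reference values are defined within districts, so every normal term with support $A$ lies in $\mathcal B_A$.

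The parameters are the numbers $\E(b)$, for connected $C$ and $b\in\mathcal B_C$. Let $\alpha$ collect those for which $b$ is an observable normal term, and let $\beta$ collect the others. Assumption \ref{as:graph} gives $\E(\prod_Cb_C)=\prod_C\E(b_C)$. Different members of $\mathcal B$ have different sets of factors. This proves (i).

\subsection{Relating the parameters to the data}

We show that $Q_A$ is positive and identifiable whenever $A$ is reachable. This is true for the initial sets. Suppose it is true for $A$. If $i$ has no child in $A$, then $Q_{A\setminus\{i\}}=\sum_{x_i}Q_A$. Next, let $C$ be a district of $A$. List $A$ in topological order, and let $A_k$ contain its first $k$ nodes. Each $Q_{A_k}$ is obtained by summation, and Assumption \ref{as:graph} gives $Q_{A_k}=Q_{A_k\cap C}\,Q_{A_k\setminus C}$. Therefore
\[
Q_C=\prod_{k:\ \text{the $k$th node is in }C}Q_{A_k}/Q_{A_{k-1}}.
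\]
This proves the claim. In particular, the data determine $\alpha$.

Conversely, apply \eqref{eq:complement} to an observable term. If $i$ has a child in its district $C$, consistency makes $x_i$ the value read by all such children, so $x_i\ne r_i$. The rule therefore applies only when $i$ has no child in $C$. Changing $x_i$ then preserves consistency. Deleting the factor replaces $C$ by the districts of $C\setminus\{i\}$, which are reachable. Hence
\begin{equation}\label{eq:closed}
\text{the normal form of an observable term has only observable terms.}
\end{equation}
Each data probability $Q_{V\setminus B}(x)$ is the expectation of an observable term, and so is a polynomial in $\alpha$. This proves (ii).

To test whether a connected set $C$ is reachable from $V\setminus B\supseteq C$, alternately keep the ancestors of $C$ within the current set and the district containing $C$. These are allowed operations, and they stop at some set $C^*\supseteq C$. This set is connected, and each node of $C^*\setminus C$ has a child in $C^*$. Any allowed operation on a superset of $C^*$ that keeps $C$ must therefore keep $C^*$. Thus $C$ is reachable from $V\setminus B$ exactly when $C^*=C$.

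\subsection{Proving that the parameters vary freely}

Fix strictly positive distributions $\pi_i$ on $R_i$. Let $d_{i,1},\ldots,d_{i,|R_i|-1}$ be a basis of the signed measures on $R_i$ with total mass zero. These measures form the dual space of $\bar F_i$.

An index $\gamma$ consists of a connected set $C_\gamma$ and a choice $d_i^\gamma$ of one basis measure for each $i\in C_\gamma$. For each $\gamma$, fix a spanning tree of bidirected edges in $C_\gamma$ and a root. Attach an independent uniform random sign to each pair consisting of an index and an edge of its tree. Let $\sigma_i^\gamma$ be the product of the signs for $\gamma$ on the tree edges at $i$, with the empty product equal to one. Put $c_i^\gamma=u_\gamma$ at the root and $c_i^\gamma=\eta$ at the other nodes. Given all signs, draw the mechanisms independently, with
\[
f_i\sim\pi_i+\sum_{\gamma:\ i\in C_\gamma}c_i^\gamma\sigma_i^\gamma d_i^\gamma .
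\]
For a small fixed $\eta>0$ and $|u_\gamma|<\eta$, these are strictly positive distributions.

The signs on one bidirected edge form a hidden variable shared only by its two ends, so Assumption \ref{as:graph} holds. Every profile in $R$ has positive probability. No $I_i(a,x)$ vanishes identically, by Assumption \ref{as:regular}, so the data are positive. We have therefore defined a model for each $u$.

Take $b\in\mathcal B_C$ with $C$ connected, and expand the product of the conditional distributions over $i\in C$. In each summand, every node selects either $\pi_i$ or one index $\gamma$. Suppose the nodes that select $\gamma$ form a nonempty proper subset of $C_\gamma$. Then some edge of its tree has exactly one end in that subset. The sign of this edge appears once, and the summand has mean zero. In every surviving summand, each selected index is thus selected by all of $C_\gamma$, and its signs cancel. It follows that
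\[
\E(b)=\eta^{|C|-1}\sum_{\gamma:\ C_\gamma=C}u_\gamma\Big\langle\bigotimes_{i\in C}d_i^\gamma,\ b\Big\rangle
+\text{a polynomial in }\{u_\gamma:C_\gamma\subsetneq C\}.
\]
The measures in the sum form a basis of the dual of $\bar F_C$, and $\mathcal B_C$ gives a basis of $\bar F_C$. The matrix of pairings is therefore square and invertible. If the connected sets are ordered by size, the Jacobian of $u\mapsto(\alpha,\beta)$ is block triangular with invertible diagonal blocks. The inverse function theorem proves (iii). All these models approach $\prod_i\pi_i$ as $\eta\to0$. \qed

\section{Proofs of Theorems \ref{th:complete} and \ref{th:ratio}}\label{s:main}

\begin{proof}[Proof of Theorem \ref{th:complete}]
Clearly (iii) implies (ii), and (ii) implies (i) by \eqref{eq:formula}. Suppose (i) holds. Expand $h$ in the basis $\mathcal B$. By Lemma \ref{lem:coord}(i), $\E(h)=p(\alpha,\beta)$ for a polynomial $p$ whose coefficients are the coefficients of this expansion. Two points of the box in Lemma \ref{lem:coord}(iii) with the same $\alpha$ come from models with the same data. Hence every partial derivative of $p$ with respect to $\beta$ vanishes on the box, and so vanishes identically. Only observable normal terms can then occur in the expansion, which is (iii).
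\end{proof}

We record two consequences for later use. Suppose $\E(h)$ is identifiable.
\begin{enumerate}
\item[(P1)] If all mechanisms except $f_i$ are fixed, then $h$ is a linear combination of $1$ and the indicators $I_i(a,x)$.
\item[(P2)] If $h$ depends only on $(f_i)_{i\in A}$, then it is a linear combination of observable terms with supports contained in $A$.
\end{enumerate}
The first holds for every term. The second holds because the expansion of $h$ uses only the families $\mathcal B_{A'}$ with $A'\subseteq A$.

\begin{proof}[Proof of Theorem \ref{th:ratio}]
Write $p$ and $q$ for the polynomials $\E(h)$ and $\E(g)$. The models in Lemma \ref{lem:coord}(iii) have full support, so $q>0$ on the box. Identifiability gives
\[
p(\alpha,\beta)\,q(\alpha,\beta')=p(\alpha,\beta')\,q(\alpha,\beta)
\]
on an open set of triples $(\alpha,\beta,\beta')$, and hence identically. Comparing the coefficients of $w(\beta)w'(\beta')$ gives $h_wg_{w'}=h_{w'}g_w$.

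Conversely, these identities imply $p\,g_w=q\,h_w$ for every $w$. In a model with $q>0$, some $g_w(\alpha)$ is nonzero. Then $p/q=h_w(\alpha)/g_w(\alpha)$, which the data determine.
\end{proof}

\section{Proofs of Lemma \ref{lem:reduce} and Proposition \ref{prop:hard}}\label{s:reduce}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
We omit the subscript $i$. Changing one parent at a time shows that $f$ obeys the labels exactly when $f(a)-f(b)\le\rho(a,b)$ for all $a,b$. The admissible functions are therefore closed under pointwise maxima. Since $\rho$ satisfies the triangle inequality,
\[
g_{a,k}(b)=\max\{k-\rho(a,b),0\}
\]
is admissible. An admissible $f$ has $f(a)\ge k$ if and only if $f\ge g_{a,k}$. This proves the first statement. Implication between thresholds is antisymmetric, because $\rho(a,b)=\rho(b,a)=0$ forces $a=b$.

Every function of $f$ is a polynomial in thresholds, so the reduced products span. A reduced product equals $1\{f\ge g\}$, where $g$ is the maximum of the functions $g_{a,k}$ of its factors, or zero for the empty product. A threshold holds at $g$ exactly when one of the factors implies it. The factors are thus the strongest thresholds that hold at $g$, and distinct reduced products have distinct $g$. Finally, the functions $1\{f\ge g\}$ are linearly independent: evaluate a nontrivial combination at a minimal $g$ with nonzero coefficient.

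The constant and the single thresholds are reduced products. Their independence is equivalent to Assumption \ref{as:regular}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
Satisfiability is NP-complete for formulas whose clauses have at most three literals, all positive or all negative (Garey and Johnson, 1979, problem LO2). Create a root for each variable. For each clause, create a node $C$ whose parents are its variables. For a positive clause, require $C=1$ and $f_C(0,\ldots,0)=0$. For a negative clause, require $C=0$ and $f_C(1,\ldots,1)=1$. These requirements force the roots to satisfy the formula. If the formula is satisfiable, they can be met with the maximum and minimum functions as mechanisms.

Add a node $W$ with two new roots as parents, and also require $f_W(0,1)=f_W(1,0)=1$. Let $h$ indicate all requirements. If the formula is unsatisfiable, then $h=0$. Otherwise, the other mechanisms can be fixed so that $h$ is a reduced product of two thresholds of $W$. By Lemma \ref{lem:reduce}, this violates (P1). Thus $\E(h)$ is identifiable exactly when the formula is unsatisfiable.
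\end{proof}

\section{Proof of Theorem \ref{th:graph}}\label{s:graph}

The conditioning event in \eqref{eq:post} has an identifiable positive probability. Hence \eqref{eq:post} is identifiable for all values if and only if $\E(h)$ is identifiable for every
\begin{equation}\label{eq:h}
h=1(Z=1)\,\phi,\qquad\text{where $\phi$ is a function of }X_E(1)\text{ and }X_T(0).
\end{equation}
The function $\phi$ depends only on $(f_i)_{i\in K}$. We will often use the fact that a nondecreasing mechanism with values in two consecutive levels obeys all labels.

\subsection{Blocks and one-step nodes}

The covers of a node occur in the same order on all of its paths to the terminals. If $m$ covers $i$, then every cover of $m$ covers $i$, and every later cover of $i$ covers $m$. Thus $\lambda(i)=\lambda(m)$. This gives three facts.
\begin{enumerate}
\item[(G1)] If $i\in D$ is not a head and $i\to c$ in the augmented graph, then $\lambda(i)$ covers $c$, so $\lambda(c)=\lambda(i)$. Hence only a head has children outside its block. A node of $E\cap D$ is a head or has $\lambda(i)=\ee$. A node of $T\cap D$ is a head or has $\lambda(i)=\ttt$.
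\item[(G2)] Two nodes in different blocks have no common cover. By Menger's theorem, there are vertex-disjoint paths from them, one to each terminal.
\item[(G3)] A head has no cover other than itself. By Menger's theorem, it has paths to $\ee$ and to $\ttt$ that share only their first vertex.
\end{enumerate}

\begin{lemma}\label{lem:step}
A node $m\in D$ is one-step if and only if \eqref{eq:mite} holds. If it is not one-step, there are an ancestor $i\in D$ of $m$, a number $r\in\{1,2\}$ and mechanisms for the other ancestors of $m$, with $f_Z\equiv1$, such that $1\{X_m(0)=0,X_m(1)\ge r\}$ is not a linear combination of $1$ and the $I_i(a,x)$.
\end{lemma}

\begin{proof}
Let $m$ be one-step. Induction in topological order gives $X_j(0)\le X_j(1)$ for its ancestors $j$. The difference is at most one at the binary node $i_0$, and the incremental path preserves this bound. So \eqref{eq:mite} holds.

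Now suppose that a directed path from $Z$ to $m$ has a free edge into $i$. Let each node on the path, other than $Z$ and $i$, be the minimum of $1$ and its predecessor. Let the ancestors off the path be zero. The input of $i$ is the zero vector under $Z=0$ and some $a$ under $Z=1$, with $\rho_i(a,0)=\rho_i(0,a)=\infty$. Take $r=1$.

Suppose instead that all these edges are monotonic but $m$ is not one-step. Starting at $m$, move backwards as long as the current node has exactly one parent in $D\cup\{Z\}$ and that edge is incremental. The walk meets no binary node, and so stops at some $i\in D$. Let each node after $i$ on this path be the minimum of $2$ and its predecessor. Let every other ancestor in $D\setminus\{i\}$ indicate whether it has a nonzero parent. Let the ancestors outside $D\cup\{Z\}$ be zero. The input of $i$ is again the zero vector under $Z=0$. Under $Z=1$ it is the indicator vector $a$ of its parents in $D\cup\{Z\}$, and $\rho_i(a,0)\ge2$. Take $r=2$.

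In both cases the indicator in the statement equals $S_i(a,r)-S_i(a,r)S_i(0,1)$. The last product is reduced, so Lemma \ref{lem:reduce} gives the claim. Finally, \eqref{eq:mite} fails for $f_i=g_{0,1}$ in the first case and for $f_i=g_{a,2}$ in the second.
\end{proof}

\subsection{Proving sufficiency}\label{s:suff}

Assume (a)--(c) for now. Write $\phi$ as a sum over the attainable joint values of four collections of variables:
\begin{itemize}
\item the variables in $K\setminus D$, which are the same in both worlds;
\item the pairs $\{X_m(0),X_m(1)\}$ at the heads;
\item the variables $X_i(1)$ with $\lambda(i)=\ee$;
\item the variables $X_i(0)$ with $\lambda(i)=\ttt$.
\end{itemize}
By (G1), these values determine $\phi$ and all outside inputs of each block. Each summand is a constant times a product of indicators, one for $K\setminus D$ and one for each block. The indicators for $K\setminus D$ and for the two terminal blocks are already consistent terms.

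Consider a block with head $m$. Let $O_z$ be the output of $m$ when the outside inputs of the block are held at their assigned values under $Z=z$. It is a function of the mechanisms in the block. By (G1) and acyclicity, those mechanisms do not influence the outside inputs. Attainability and (a) therefore give $0\le O_1-O_0\le1$ for all admissible mechanisms in the block. The indicator for the block is one of
\begin{align*}
1(O_0=x-1,O_1=x)&=1(O_1\ge x)-1(O_0\ge x),\\
1(O_0=O_1=x)&=1(O_0\ge x)-1(O_1\ge x+1).
\end{align*}
It is thus a combination of the indicators $1(O_z=v)$. Each of these is a sum of consistent terms supported on the block, whose outside inputs all come from the same world.

If $m$ is binary, and $v$ is either of its two assigned values, the combination can be chosen to use only the output $v$. Indeed,
\begin{gather*}
1(O_0=0,O_1=1)=1(O_1=1)-1(O_0=1)=1(O_0=0)-1(O_1=0),\\
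1(O_0=O_1=0)=1(O_1=0),\qquad 1(O_0=O_1=1)=1(O_0=1).
\end{gather*}

Expand the blocks in reverse topological order of their heads. When we reach $m$, the inputs of its children have been chosen. By (b), its children in any one district of $H$ lie in one block, so they all read the same value for $m$. If $m$ has children in its own district, it is binary by (c), and we use the expansion whose output is the value they read. By (b), the children of $Z$ in any one district also read a common value. A node of $D$ that is not a head has all its children in $H$ within its own block, and so causes no conflict.

We have expressed $\phi$ as a combination of terms with support $K$. Each is consistent on the intersection of $K$ with every district of $H$, and uses a single assignment for $K\setminus D$ throughout. Write
\[
\phi=\phi_0+\phi_1,
\]
where $\phi_0$ collects the terms in which a child of $Z$ in the district of $Z$ reads $Z=0$. Then
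\begin{equation}\label{eq:split}
h=1(Z=1)\phi_1-1(Z=0)\phi_0+\phi_0 .
\end{equation}

Summing over the values of the nodes in $H\setminus(K\cup\{Z\})$ expresses $1(Z=z)\phi_z$ through terms with support $H$ that are consistent on its districts. These districts are reachable, because $\emptyset\in\mathcal D$ and $H$ contains the parents of its members. The first two parts of \eqref{eq:split} therefore have identifiable expectations.

If no child of $Z$ in its district is an ancestor of $T$, all such children have $\lambda(i)=\ee$, and $\phi_0=0$. Otherwise (d) makes every term of $\phi_0$ observable, since each district of $K$ lies within a district of $H$. This proves sufficiency.

\subsection{Proving necessity}

Assume that $\E(h)$ is identifiable for every $h$ in \eqref{eq:h}.

\medskip\noindent\textbf{Step 1: condition (a).}
Suppose that a head $m$ is not one-step. Fix mechanisms as in Lemma \ref{lem:step}, and take the two paths in (G3). Let the path to $\ee$ copy $1(X_m\ge r)$, and let the path to $\ttt$ copy $1(X_m\ge1)$. If a path consists of a single edge, $\phi$ can read that threshold directly. For a suitable $\phi$, the function $h$ then restricts to $1\{X_m(0)=0,X_m(1)\ge r\}$. This contradicts (P1).

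\medskip\noindent\textbf{Step 2: a family of contrasts.}
A \emph{wiring} gives each $u\in H\setminus\{Z\}$ one outgoing wire. It leads to a child in $H$, to $\ee$ if $u\in E$, or to $\ttt$ if $u\in T$. Such a choice exists by the definition of $H$. The treatment also has one outgoing wire, which carries its intervened value. A chain of wires entering $Z$ ends there.

Let the mechanism $g_u$ indicate whether some parent wired to $u$ is nonzero. Let $\phi$ indicate that every node wired to $\ee$ is zero under $Z=1$ and every node wired to $\ttt$ is zero under $Z=0$. Write $[g]$ for the point mass at a mechanism $g$. Unless stated otherwise, put
\[
\mu_u=[g_u]-[1],\qquad L=\bigotimes_{u\in H}\mu_u .
\]
We say that $u$ is \emph{switched} when it takes the second mechanism. A switch to the constant $1$ propagates along the wires to $\ee$, $\ttt$ or $Z$, and makes $1(Z=0)\phi$ vanish.

All the measures $\mu_u$ below have total mass zero, so $L$ annihilates any function that omits a node of $H$. In particular, $Lh=-L\{1(Z=0)\phi\}$. By (P2), if $L$ annihilates all terms with support $H$ that are consistent on its districts, then $Lh=0$.

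\medskip\noindent\textbf{Step 3: condition (b).}
Suppose that $i$ and $j$ lie in one district and in different blocks, and share a parent $k\in D\cup\{Z\}$. By (G2), after exchanging their names if necessary, there are disjoint paths from $i$ to $\ee$ and from $j$ to $\ttt$. Wire these paths, a path from $Z$ to $k$, and the edge $k\to j$. This is possible because the path to $k$ precedes both $i$ and $j$. Complete the wiring arbitrarily. Replace $\mu_i$ by
\[
\mu_i=[g_i]-[\max\{g_i,1(X_k\ge1)\}].
\]

The measure $\mu_i$ annihilates $I_i(a,x)$ unless $a_k\ge1$. The measure $\mu_j$ annihilates $I_j(a,x)$ unless $a_k=0$. Thus $L$ annihilates every term that is consistent on their district, and $Lh=0$.

We now compute $Lh$ directly. With no switch, the natural value of $Z$ is zero, and all nodes are zero under $Z=0$. Under $Z=1$, only the wired path from $Z$ through $j$ to $\ttt$ is nonzero. Hence $1(Z=0)\phi=1$. A switch at any node other than $i$ makes this function vanish. A switch at $i$ alone does too, because $X_k(1)=1$ then gives $X_i(1)=1$, which propagates to $\ee$. Therefore $Lh=-1$, a contradiction.

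\medskip\noindent\textbf{Step 4: condition (c).}
Suppose that a head $k$ with $J_k\ge3$ has a child $j$ in its district. They lie in different blocks. Wire the two disjoint paths given by (G2) and a path from $Z$ to $k$, and complete the wiring. Let the wire out of $k$ transmit $1(X_k\ge2)$ if it leads to $\ee$, and $1(X_k\ge1)$ if it leads to $\ttt$. Use the measures
\begin{align*}
\mu_k&=[1]+[0]-[g_k]-[1+g_k],\\
\mu_j&=[\max\{g_j,1(X_k\ge2)\}]-[\max\{g_j,1(X_k\ge1)\}].
\end{align*}

The measure $\mu_j$ annihilates $I_j(a,x)$ unless $a_k=1$. A term with such an input that is consistent on the district contains a factor $I_k(b,1)$. On that factor, $\mu_k$ takes the value
\[
1+0-g_k(b)-\{1-g_k(b)\}=0 .
\]
Hence $Lh=0$.

Let $W$ contain the nodes other than $Z$ and $k$ whose chains of wires lead to $k$. A switch outside $W\cup\{k,j\}$ makes $1(Z=0)\phi$ vanish. In the absence of such a switch, apply $\mu_j$ first. If $k$ leads to $\ee$, the result is $1\{X_k(0)=1,X_k(1)\le1\}$. If $k$ leads to $\ttt$, it is $1\{X_k(0)=0,X_k(1)=1\}$.

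With no switch in $W$, the four mechanisms in $\mu_k$ give the pair $\{X_k(0),X_k(1)\}$ the values
\[
(1,1),\quad(0,0),\quad(0,1),\quad(1,2).
\]
Applying $\mu_k$ gives $1$ in the first case and $-1$ in the second. With any switch in $W$, the four values are $(1,1)$, $(0,0)$, $(1,1)$ and $(2,2)$, and applying $\mu_k$ gives zero. Therefore $Lh=\pm1$, a contradiction.

\medskip\noindent\textbf{Step 5: condition (d).}
Let $j$ be a child of $Z$ that lies in its district and is an ancestor of $T$. Wire $Z\to j$ and a path from $j$ to $\ttt$. Wire the remaining nodes of $K$ within $K\cup\{\ee,\ttt\}$, and let $L=\bigotimes_{u\in K}([g_u]-[1])$. The associated $\phi$ equals one with no switch and zero otherwise, so $L\phi=1$.

Conditions (a)--(c) have been established, so Section \ref{s:suff} gives $\phi=\phi_0+\phi_1$. By \eqref{eq:split}, $\E(\phi_0)$ is identifiable. In every term of $\phi_1$, node $j$ reads $Z=1$, and $g_j$ equals one at such inputs. Hence $L\phi_1=0$ and $L\phi_0=1$. By (P2), $\phi_0$ is a combination of observable terms with supports in $K$, and $L$ annihilates those with smaller support. Some observable term therefore has support exactly $K$, so every district of $K$ is reachable. \qed

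\section*{References}
\begingroup
\small\parindent=0pt\parskip=3pt

Balke, A. and Pearl, J. (1994). Counterfactual probabilities: computational methods, bounds and applications. \emph{Uncertainty in Artificial Intelligence}.

Correa, J. D., Lee, S. and Bareinboim, E. (2021). Nested counterfactual identification from arbitrary surrogate experiments. \emph{Advances in Neural Information Processing Systems}, 34.

Dawid, A. P., Faigman, D. L. and Fienberg, S. E. (2014). Fitting science into legal contexts: assessing effects of causes or causes of effects? \emph{Sociological Methods \& Research}, 43.

Drton, M. and Richardson, T. S. (2008). Binary models for marginal independence. \emph{Journal of the Royal Statistical Society, Series B}, 70.

Duarte, G., Finkelstein, N., Knox, D., Mummolo, J. and Shpitser, I. (2024). An automated approach to causal inference in discrete settings. \emph{Journal of the American Statistical Association}, 119.

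Evans, R. J. (2018). Margins of discrete Bayesian networks. \emph{Annals of Statistics}, 46.

Evans, R. J. and Richardson, T. S. (2019). Smooth, identifiable supermodels of discrete DAG models with latent variables. \emph{Bernoulli}, 25.

Garey, M. R. and Johnson, D. S. (1979). \emph{Computers and Intractability}. Freeman.

Hashimoto, N., Kawakami, Y. and Tian, J. (2026). Bounds and identification of joint probabilities of potential outcomes and observed variables under monotonicity assumptions. arXiv:2602.18762.

Heckman, J. J. and Pinto, R. (2018). Unordered monotonicity. \emph{Econometrica}, 86.

Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. \emph{Uncertainty in Artificial Intelligence}.

Imbens, G. W. and Rubin, D. B. (1997). Estimating outcome distributions for compliers in instrumental variables models. \emph{Review of Economic Studies}, 64.

Kivva, Y., Mokhtarian, E., Etesami, J. and Kiyavash, N. (2022). Revisiting the general identifiability problem. \emph{Uncertainty in Artificial Intelligence}.

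Koch, B. and Imai, K. (2026). A general framework for identifying the joint potential outcome distribution through support restrictions. arXiv:2611.31900.

Lee, S., Correa, J. D. and Bareinboim, E. (2019). General identifiability with arbitrary surrogate experiments. \emph{Uncertainty in Artificial Intelligence}.

Li, W., Lu, Z., Jia, J., Xie, M. and Geng, Z. (2024). Retrospective causal inference with multiple effect variables. \emph{Biometrika}, 111.

Lu, Z., Geng, Z., Li, W., Zhu, S. and Jia, J. (2023). Evaluating causes of effects by posterior effects of causes. \emph{Biometrika}, 110.

Maiti, A., Plecko, D. and Bareinboim, E. (2025). Counterfactual identification under monotonicity constraints. \emph{AAAI Conference on Artificial Intelligence}.

Pearl, J. (1999). Probabilities of causation: three counterfactual interpretations and their identification. \emph{Synthese}, 121.

Richardson, T. S., Evans, R. J., Robins, J. M. and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. \emph{Annals of Statistics}, 51.

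Shpitser, I. (2013). Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. \emph{Cognitive Science}, 37.

Shpitser, I. and Pearl, J. (2008). Complete identification methods for the causal hierarchy. \emph{Journal of Machine Learning Research}, 9.

Tian, J. and Pearl, J. (2000). Probabilities of causation: bounds and identification. \emph{Annals of Mathematics and Artificial Intelligence}, 28.

Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. \emph{National Conference on Artificial Intelligence}.

Zhang, C., Geng, Z., Li, W. and Ding, P. (2025). Identifying and bounding the probability of necessity for causes of effects with ordinal outcomes. \emph{Biometrika}, 112, asaf049. arXiv:2411.01234.

Zhou, L. and Sun, X. (2026). Sharp bounds for posterior causal attribution given complete factual records. arXiv:2611.11307.

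\endgroup
\end{document}
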